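# Pathwidth Decides When Low-Order Stein Kernels Recover the Marginals of a Graphical Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Graphical Stein variational gradient descent (SVGD) uses one kernel on the Markov blanket of each node. A zero Stein discrepancy is then known to match the conditional law of each node given its neighbors. We determine when kernels on few variables match the *marginals* themselves. On a graph of pathwidth $w$, sums of kernels on $r+O(w^2)$ variables identify all $r$-dimensional marginals exactly, whatever the dimension, the degrees and the strength of the interactions. On forests and on graphs of bounded degree, $r+O(w)$ variables suffice. Conversely, on every connected graph, kernels on fewer than $w$ variables can give zero discrepancy while every node marginal is almost singular to the true one. Kernels of bounded order are therefore exact on a class of graphs if and only if the class has bounded pathwidth. We also prove an error bound linear in the discrepancy, and show that the original Markov blanket kernel is already exact for a large class of nonlinear state-space models.

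## 1 Introduction

Inference in a graphical model usually means computing low-dimensional marginals. A basic question about any approximate inference method is on which graphs it returns them exactly. Belief propagation, for instance, is exact on trees, and its junction tree form needs only bounded clusters when the treewidth is bounded.

SVGD (Liu & Wang, 2016) moves particles along a velocity field whose norm is a kernelized Stein discrepancy. With a suitable kernel on all $d$ variables, this discrepancy vanishes only at the target (Liu et al., 2016; Chwialkowski et al., 2016), but such kernels lose power as $d$ grows. Wang, Zeng & Liu (2018) and Zhuo et al. (2018) therefore gave each node a kernel on its Markov blanket. The main theorem of Wang et al. (2018, Theorem 3) says that the resulting discrepancy between $q$ and $p$ is zero exactly when
$$q(x_i\mid x_{\mathcal N_i})=p(x_i\mid x_{\mathcal N_i})\quad\text{for every node } i. \tag{1}$$
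Since $q$ need not be Markov, it is unclear whether (1) determines even one marginal.

Later results on marginals restrict the potentials. Liu & Wang (2018) show that linear kernels recover the first two moments of Gaussian targets. Cui et al. (2024) bound marginal errors by errors in the coordinates of the joint score, under a locality condition that they verify for classes of strongly log-concave targets. For discrete spins, Fawzi & Fawzi (2025) show that local equations on a ball determine a marginal up to an error exponentially small in the radius, assuming spatial mixing. We know of no earlier result that says on which graphs Stein identities in a bounded number of variables give the marginals exactly.

This paper answers that question, and improves (1) in two ways.

*i)* We replace conditionals by exact marginals, using kernels whose order (the number of variables in each summand) is controlled by the pathwidth alone. No convexity or decay of correlations is assumed, and $q$ need not have a density. The order can be far smaller than the size of a Markov blanket.

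*ii)* We prove that an order of at least the pathwidth is necessary on every graph. In contrast with belief propagation, no bounded order is exact on all trees.

The upper bound adapts the canonical paths of Jerrum & Sinclair (1989), in the form used by Berger et al. (2005) to bound relaxation times by cutwidth. We combine them with a differentiation argument that removes the dependence on degrees. The lower bound uses a smoothed version of the parity constructions of Tseitin (1968) and Cai et al. (1992). Pathwidth plays a related role for the linear systems of graph isomorphism (Dell et al., 2018; Grohe et al., 2021).

## 2 Background

We write $V=\{1,\dots,d\}$, $x_S=(x_i)_{i\in S}$, and $p_S,q_S$ for the marginals on $S\subseteq V$. The standard normal density on $\mathbb R$ is $\gamma$.

**Graphical Models.** A *target* on a graph $G=(V,E)$ is a density
$$p(x)\propto\exp\Big[\sum_F\psi_F(x_F)\Big]$$
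on $\mathbb R^d$, where $F$ runs over the nonempty cliques and each $\psi_F$ is $C^1$. The neighbors of $i$ form $\mathcal N_i$, and $\mathcal C_i=\mathcal N_i\cup\{i\}$. The maximum degree is $\Delta$.

Put $\Psi=1+\sum_F|\nabla\psi_F|$. We assume throughout that, for every $S$ and every compact $K\subset\mathbb R^S$, the function $\sup_{x_S\in K}p(x)\Psi(x)$ is integrable in $x_{V\setminus S}$. This holds if $p$ has exponential tails and $\Psi$ grows polynomially. It makes each $p_S$ positive and $C^1$, and permits differentiation under the integral. The approximation $q$ is any probability measure with $\mathbb E_q\Psi<\infty$.

**Stein Discrepancy.** Let $\mathcal P_if=\partial_if+f\,\partial_i\log p$. For kernels $k_1,\dots,k_d$ with reproducing kernel Hilbert spaces $\mathcal H_i$, set
$$\mathbb S(q\,\|\,p)=\sup\Big\{\sum_i\mathbb E_q[\mathcal P_i\phi_i]\ :\ \sum_i\|\phi_i\|_{\mathcal H_i}^2\le1\Big\}. \tag{2}$$
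By Theorems 1 and 2 of Wang et al. (2018),
$$\mathbb S(q\,\|\,p)^2=\sum_i\mathbb E_{x,x'\sim q}[\mathcal P_i\mathcal P_i'k_i(x,x')], \tag{3}$$
where $\mathcal P_i'$ acts on $x'$. This is the squared norm of the SVGD velocity field $\phi_i^*=\mathbb E_{x\sim q}[\mathcal P_ik_i(x,\cdot)]$. Zero discrepancy thus means that the update at $q$ vanishes.

**Pathwidth.** A path decomposition of $G$ is a sequence of node sets, called bags, such that every edge lies in a bag and the bags containing any given node form a nonempty interval. The pathwidth $\mathrm{pw}(G)$ is the least possible size of a largest bag, minus one. Arranging the bags on a tree defines the treewidth $\mathrm{tw}(G)\le\mathrm{pw}(G)$.

We use two standard facts (see Bodlaender, 1998). Every clique lies in a bag. Every $n$-node graph has a set of at most $\mathrm{tw}+1$ nodes whose removal leaves components of size at most $n/2$.

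## 3 Exact Marginals for Graphical Models

A star shows why marginals can be within reach. At each leaf, (1) gives the correct law of that leaf given the center. The score of the center is a sum of terms involving one leaf each, so its conditional mean given the center is also correct. This mean is the score of the marginal of the center, and a one-dimensional Stein identity determines that marginal. Test functions of two variables suffice, however many leaves there are. We now find how far this extends.

### 3.1 Graphical SVGD with Low-Order Kernels

The kernels have *order $m$* if
$$k_i(x,x')=\sum_{S\in\mathcal S_i}k_{i,S}(x_S,x_S'),$$
where every *scope* $S\in\mathcal S_i$ contains $i$ and has at most $m$ elements. They are *full* if $\mathcal S_i$ contains all such sets. The Markov blanket kernel has $\mathcal S_i=\{\mathcal C_i\}$ and order $\Delta+1$. The multi-kernel of Zhuo et al. (2018) has order two on pairwise models.

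Except in Section 3.4, each summand is $k_{i,S}(y,y')=\int e_\omega(y-y')\,\Lambda_{i,S}(d\omega)$. Here $e_\omega(y)=\exp(\sqrt{-1}\,\omega^\top y)$, and $\Lambda_{i,S}$ is a finite symmetric measure with full support and finite second moment. Gaussian RBF and inverse multiquadric kernels qualify. If the summands are products of a fixed univariate kernel, a full $k_i$ can be evaluated in $O(dm)$ operations through elementary symmetric polynomials, as for additive Gaussian processes (Duvenaud et al., 2011).

**Lemma 1.** *We have $\mathbb S(q\,\|\,p)=0$ if and only if, for every $i$ and every $S\in\mathcal S_i$,*
$$\mathbb E_q[\mathcal P_if(x_S)]=0\quad\text{for all }f\in C_c^1(\mathbb R^S). \tag{4}$$

This is a standard Fourier argument. All proofs are in the appendices.

### 3.2 Stein Discrepancy with Kernels of Sufficient Order

For a given numbering of the nodes, let $B_i\supseteq\mathcal C_i$ be the union of the cliques $F$ with $\min F\le i\le\max F$.

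**Theorem 1.** *Let $w=\mathrm{pw}(G)$, and let $b$ be any one of the following:*

- *(a) $w(2w+5)$;*
- *(b) $(\Delta+1)(w+1)$;*
- *(c) $4w$, if $G$ is a forest;*
- *(d) $(2\,\mathrm{tw}(G)+1)(1+\log_2d)$.*

*For every target $p$ on $G$ and full kernels of order $m\ge r+b$,*
$$\mathbb S(q\,\|\,p)=0\quad\Longrightarrow\quad q_A=p_A\ \text{ for all }A\subseteq V\text{ with }|A|\le r.$$
*To conclude $q_A=p_A$ for one set $A$, the single scope $A\cup B_i$ at each node $i$ suffices. The nodes can be numbered so that $|B_i|\le(\Delta+1)(w+1)$ for all $i$.*

The set $A$ need not be connected, so the theorem also recovers the dependence between distant nodes.

Because $q$ is an arbitrary measure, the theorem passes to limits of particle approximations. If $\mathbb S(q^{(n)}\|\,p)\to0$ and $\sup_n\mathbb E_{q^{(n)}}[|x|+\Psi^2]<\infty$, then $q^{(n)}_A\to p_A$ weakly (Appendix B).

### 3.3 Stein Discrepancy with Kernels of Order below the Pathwidth

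Below the pathwidth, a zero discrepancy may say almost nothing about the marginals.

**Theorem 2.** *Let $G$ be connected, $1\le m<\mathrm{pw}(G)$ and $\delta>0$. There are a smooth pairwise target $p$ on $G$ and a smooth positive density $q$ such that $\mathbb S(q\,\|\,p)=0$ for all kernels of order $m$, and*
$$\mathrm{TV}(q_v,p_v)\ge1-\delta\quad\text{for every node }v.$$
*In place of the last property, one can arrange that $\|\nabla^2\log p+I\|\le\delta$ everywhere and $q_v\ne p_v$ for every $v$.*

The second statement shows that exactness is not restored by strong log-concavity or by weak interactions.

For $1\le r\le d$, let $\kappa_r(G)$ be the least order of full kernels for which the implication in Theorem 1 holds for all targets on $G$.

**Corollary 1.** *With $w$ and $b$ as in Theorem 1,*
$$\max(r,w)\le\kappa_r(G)\le r+b.$$
*Hence, for fixed $r$, $\kappa_r$ is bounded on a class of graphs if and only if the class has bounded pathwidth. On forests and on graphs of bounded degree, $\kappa_r(G)=\Theta(r+\mathrm{pw}(G))$.*

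### 3.4 Stein Discrepancy with Weighted Kernels

The proof of Theorem 1 also gives an explicit solution of the Stein equation, and with it an error bound. Write $\|f\|_{C^s}$ for the largest supremum norm of a partial derivative of $f$ of order $0,\dots,s$.

**Theorem 3.** *Fix $A\subseteq V$, and suppose that the sets $S_i=A\cup B_i$ have size at most $m$. Let $s>m/2+1$ be an integer, and let*
$$p(x)\propto\prod_i\gamma(x_i)\,\exp\Big[\sum_F\theta_F(x_F)\Big],\qquad\|\theta_F\|_{C^s}\le L.$$
*Take $k_i(x,x')=\rho(x_{S_i})\rho(x'_{S_i})\,k^{(s)}(x_{S_i},x'_{S_i})$, where $\rho(y)=\prod_j(1+y_j^2)^{1/2}$ and $k^{(s)}$ is the Matérn kernel reproducing the Sobolev space $H^s(\mathbb R^{S_i})$. Then, for every $q$ with finite moments of order $m+1$ and every $f=f(x_A)$ of class $C^s$,*
$$|\mathbb E_qf-\mathbb E_pf|\le C(m,s,L)\,\sqrt d\;\|f\|_{C^s}\;\mathbb S(q\,\|\,p).$$

The bound applies to empirical measures and to arbitrarily large $L$. It has no additive bias term, although the order is fixed.

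### 3.5 Stein Discrepancy with Markov Blanket Kernels

On chains, the conclusion of Wang et al. (2018) can often be strengthened with no change of kernel. Call a transition density $p(z\mid y)$ *complete* if two locally finite nonnegative measures $\nu,\nu'$ must coincide whenever $\int p(z\mid y)\,\nu(dz)=\int p(z\mid y)\,\nu'(dz)<\infty$ for almost every $y$.

**Theorem 4.** *Let $G$ be the path $1-2-\cdots-d$ with $d\ge2$, and let $\mathcal S_i=\{\mathcal C_i\}$. If $p(x_{i+1}\mid x_i)$ is complete for $2\le i\le d-1$, then*
$$\mathbb S(q\,\|\,p)=0\quad\text{iff}\quad q_{\mathcal C_i}=p_{\mathcal C_i}\ \text{ for every }i.$$
*Completeness holds for every target of the form*
$$p(x)\propto\exp\Big[\sum_i\psi_i(x_i)-\sum_{i<d}\frac{(x_{i+1}-a_i(x_i))^2}{2\sigma_i^2}\Big]$$
*with nonconstant $C^1$ functions $a_i$.*

This covers the smoothing distributions of scalar nonlinear state-space models with Gaussian transition noise and general likelihoods. Some nondegeneracy is needed. If $p$ is standard normal, then $q=p\,(1+\frac12\sin x_1\sin x_3)$ has zero discrepancy for these scopes.

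## 4 Examples

**Grids.** The $10\times10$ grid used by Wang et al. (2018) has pathwidth $10$, while its Markov blanket kernel has order $5$. By Theorem 2, some smooth target on this grid admits a $q$ with zero discrepancy and all $100$ node marginals almost singular to the true ones. Numbering row by row gives $B_i\subseteq\{i-10,\dots,i+10\}$, so $10\le\kappa_1\le22$.

**Trees.** The complete binary tree has pathwidth $\Theta(\log d)$, so $\kappa_1=\Theta(\log d)$. In particular, the Markov blanket kernel is not exact on large binary trees.

**Hierarchical Models.** A chain with $k$ global parameters, each adjacent to all other nodes, has pathwidth at most $k+1$. The Markov blanket kernel of a parameter involves all $d$ variables. Theorem 1 gives exact node marginals at order $O(k^2)$, for any length of the chain.

**Gaussian Targets.** For $p=\mathcal N(0,\Sigma)$,
$$\sum_i\Sigma_{ji}\,\mathcal P_if(x_j)=\Sigma_{jj}f'(x_j)-x_jf(x_j).$$
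By Stein's characterization of the normal law, full kernels of order two identify all node marginals, on any graph. Theorem 2 shows that an arbitrarily small perturbation can destroy this property.

## 5 Conclusion

Pathwidth is the graph parameter that decides whether low-order Stein kernels recover marginals exactly. We have found the necessary order up to a constant factor on forests and on graphs of bounded degree. On general graphs a factor $O(\min(w,\log d))$ separates our bounds, and we do not know whether order $O(r+w)$ always suffices.

The results concern the discrepancy and its zeros. We do not prove that the particle dynamics drive the discrepancy to zero. The scopes of Theorem 1 also require some communication between nonadjacent nodes.

## A Proof of Lemma 1

Insert the spectral representation in (3). Since $\mathbb E_q\Psi<\infty$ and each $\Lambda_{i,S}$ has a second moment, Fubini's theorem gives
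$$\mathbb S(q\,\|\,p)^2=\sum_i\sum_{S\in\mathcal S_i}\int\big|\mathbb E_q[\mathcal P_ie_\omega(x_S)]\big|^2\,\Lambda_{i,S}(d\omega). \tag{A.1}$$
The integrands are continuous and the measures have full support. So the discrepancy is zero if and only if every integrand vanishes identically.

In that case Fourier inversion gives (4) for $f\in C_c^\infty$, and mollification extends it to $C_c^1$. Conversely, smooth cutoffs and dominated convergence extend (4) to bounded $C^1$ functions with bounded gradient, including $e_\omega$. ∎

## B Proof of Theorem 1

Let $\mu_S=q_S/p_S$, a locally finite measure on $\mathbb R^S$. For disjoint $A,T\subseteq V$, write $[A\mid T]$ for the statement
$$q_{A\cup T}(dx_A,dx_T)=p(x_A\mid x_T)\,dx_A\,q_T(dx_T).$$
Our goal is $[A\mid\emptyset]$. Note that $[\emptyset\mid T]$ always holds, and that $[A\mid T]$ implies $[A'\mid T]$ for $A'\subseteq A$.

The statement $[A\mid T]$ says that $\mu_{A\cup T}=dx_A\otimes\mu_T$. It is equivalent to invariance of $\mu_{A\cup T}$ under translations of $x_A$. Indeed, invariance gives $\mu_{A\cup T}=dx_A\otimes\nu$ by uniqueness of Lebesgue measure. Multiplying by $p_{A\cup T}$ and integrating out $x_A$ then shows that $\nu=\mu_T$. Since coordinate translations generate all translations,
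$$[\,i\mid (A\cup T)\setminus\{i\}\,]\ \text{ for all }i\in A\quad\Longrightarrow\quad[A\mid T]. \tag{B.1}$$

The first lemma treats the cliques at a node one at a time.

**Lemma 2.** *Let $i\in S$. If (4) holds for $(i,S)$, and $[F\setminus S\mid S]$ holds for every clique $F\ni i$, then $[\,i\mid S\setminus\{i\}\,]$.*

*Proof.* For $f\in C_c^1(\mathbb R^S)$ and $F\ni i$, the hypothesis gives
$$\mathbb E_q[f\,\partial_i\psi_F]=\mathbb E_q\big[f\,\mathbb E_p(\partial_i\psi_F\mid x_S)\big].$$
Differentiation under the integral gives $\sum_{F\ni i}\mathbb E_p(\partial_i\psi_F\mid x_S)=\partial_i\log p_S$ at every point. Thus (4) becomes
$$0=\int(\partial_if+f\,\partial_i\log p_S)\,dq_S=\int\partial_i(fp_S)\,d\mu_S.$$
Every $g\in C_c^1$ has the form $fp_S$. Hence $\int g(x+te_i)\,\mu_S(dx)$ has zero derivative in $t$, where $e_i$ is the $i$th unit vector. This is the required invariance. ∎

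If $S\supseteq\mathcal C_i$, the second hypothesis is automatic. The case $S=\mathcal C_i$ recovers (1).

The second lemma sweeps a cut across a sequence of blocks. Its scopes do not grow with the number of blocks.

**Lemma 3.** *Let $U_1,\dots,U_n,T$ be disjoint, $W=\bigcup_jU_j$ and $A\subseteq W$. Suppose that $p_{W\cup T}=\prod_Jg_J(x_J,x_T)$, where the $J$ are nonempty subsets of $W$ and the $g_J$ are positive and measurable. Let $S_j$ be the union of $A$, $T$, $U_j$ and all sets $J$ that meet both $\bigcup_{l\le j}U_l$ and $\bigcup_{l\ge j}U_l$. If $[U_j\mid S_j\setminus U_j]$ holds for every $j$, then $[A\mid T]$.*

*Proof.* Write $y_j=x_{U_j}$ and $\pi(y)=p(y\mid x_T)$, suppressing $x_T$. For a bounded measurable $f(x_A,x_T)\ge0$ and $0\le j\le n$, define
$$u_j=\frac1\pi\Big(\int f\pi\,dy_{>j}\Big)\Big(\int\pi\,dy_{\le j}\Big).$$
Then $u_0=\mathbb E_p(f\mid x_T)$ and $u_n=f$. Moreover,
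$$\int\pi u_j\,dy_j=\Big(\int f\pi\,dy_{\ge j}\Big)\Big(\int\pi\,dy_{\le j}\Big)=\int\pi u_{j-1}\,dy_j. \tag{B.2}$$

Factor $\pi=L_j(y_{\le j})\,\Theta_j\,R_j(y_{>j})$, where $\Theta_j$ collects the $g_J$ for which $J$ meets both $\bigcup_{l\le j}U_l$ and $\bigcup_{l>j}U_l$. Cancelling $L_jR_j$ gives
$$u_j=\frac1{\Theta_j}\Big(\int f\,\Theta_jR_j\,dy_{>j}\Big)\Big(\int\Theta_jL_j\,dy_{\le j}\Big). \tag{B.3}$$
So $u_j$ depends only on $x_A$, $x_T$ and the variables of $\Theta_j$. In particular, both $u_{j-1}$ and $u_j$ are functions of $x_{S_j}$.

The conditional density $\pi(y_j\mid y_{\ne j})$ also depends only on $x_{S_j}$, so it equals $p(y_j\mid x_{S_j\setminus U_j})$. By (B.2), $u_j$ and $u_{j-1}$ have the same integral against this density. The hypothesis and Tonelli's theorem give $\mathbb E_qu_j=\mathbb E_qu_{j-1}$. Therefore $\mathbb E_qf=\mathbb E_q[\mathbb E_p(f\mid x_T)]$, which is $[A\mid T]$. ∎

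**Single scopes and bound (b).** Apply Lemma 3 with $T=\emptyset$, $U_i=\{i\}$ and the clique factorization of $p$. Then $S_i=A\cup B_i\supseteq\mathcal C_i$, and Lemmas 1 and 2 supply $[\,i\mid S_i\setminus\{i\}\,]$. Hence $q_A=p_A$.

Now take an optimal path decomposition, and number the nodes in order of their first bag. Let $Y$ be the first bag containing $i$, and let $F$ be a clique with $\min F\le i\le\max F$. The node $\min F$ first appears no later than $Y$. It also shares a bag with $\max F$, and that bag comes no earlier than $Y$. So $\min F\in Y$. Thus $B_i$ consists of nodes of $Y$ and their neighbors, and $|B_i|\le(\Delta+1)(w+1)$.

The other three bounds use the following recursion. Sets with an index out of range are empty.

**Lemma 4.** *Let $D$ be a union of components of $G-T$, and let $A\subseteq D$. Suppose that $D$ is the disjoint union of $X_1,D_1,\dots,X_n,D_n$, that each $X_j$ is nonempty, and that every clique of $G[D]$ lies in some $X_j\cup D_j\cup X_{j+1}$. Put*
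$$S_j=T\cup A\cup X_{j-1}\cup X_j\cup X_{j+1},\qquad D_j'=(D_{j-1}\cup D_j)\setminus A.$$
*Then $D_j'$ is a union of components of $G-S_j$. Moreover, $[A\mid T]$ holds provided that, for every $j$:*

1. *(4) holds for $(i,S_j)$, for all $i\in S_j$;*
2. *$[F\setminus S_j\mid S_j]$ holds for every clique $F$ that meets $S_j$ and has $F\setminus S_j\subseteq D_j'$.*

*Proof.* All neighbors of $D_l$ lie in $T\cup X_l\cup D_l\cup X_{l+1}$, which gives the first claim.

Put $U_j=X_j\cup(A\cap D_j)$ and $W=\bigcup_jU_j\supseteq A$. Every clique meeting $D$ lies in some $T\cup X_j\cup D_j\cup X_{j+1}$. Assign it to one such $j$. Only the cliques assigned to $j$ involve $D_j$. Integrating the product of their factors $e^{\psi_F}$ over $x_{D_j\setminus A}$ leaves a function of $x_{U_j\cup U_{j+1}}$ and $x_T$. The cliques disjoint from $D$ leave a function of $x_T$ after integration over $x_{V\setminus(T\cup D)}$. All these functions are positive, and they are finite because their product is a multiple of $p_{W\cup T}$.

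This is the factorization of Lemma 3 with the sets $J=U_j\cup U_{j+1}$, and its scopes are the $S_j$ above. If $i\in U_j$ and $F\ni i$ is a clique, then $F\setminus S_j\subseteq D_j'$. So Lemma 2 gives $[\,i\mid S_j\setminus\{i\}\,]$, and (B.1) gives $[U_j\mid S_j\setminus U_j]$. Lemma 3 finishes the proof. ∎

**Bound (a).** We prove the following claim by induction on $w$, with $b_w=w(2w+5)$.

> Let $D$ be a union of components of $G-T$ with $\mathrm{pw}(G[D])\le w$, and let $A\subseteq D$. If (4) holds whenever $i\in S$ and $|S|\le|T|+|A|+b_w$, then $[A\mid T]$.

The theorem is the case $T=\emptyset$, $D=V$. We may assume $D\ne\emptyset$. If $w=0$, then $\mathcal C_i\subseteq T\cup\{i\}$ for $i\in A$, and the claim follows from Lemma 2 and (B.1).

Let $w\ge1$. Take a path decomposition $Y_1,\dots,Y_\ell$ of $G[D]$ with nonempty bags of size at most $w+1$, and put $Y_{\ell+1}=\emptyset$. Set $t_1=1$, and let $t_{j+1}$ be the first index after $t_j$ whose bag is disjoint from $Y_{t_j}$. Stop when $t_{n+1}=\ell+1$. Let $X_j=Y_{t_j}$, and let $D_j$ consist of the nodes that appear only in bags strictly between $t_j$ and $t_{j+1}$.

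By the interval property, these sets partition $D$. For $t_j\le t<t_{j+1}$, the bag $Y_t$ is contained in $X_j\cup D_j\cup X_{j+1}$, so Lemma 4 applies. This bag also meets $X_j$, so $|Y_t\cap D_j|\le w$. No edge joins $D_{j-1}$ to $D_j$, and therefore $\mathrm{pw}(G[D_j'])\le w-1$.

We have $|S_j|\le|T|+|A|+3(w+1)$, and a clique inside $D_j'$ has at most $w$ nodes. Since $b_w=3(w+1)+w+b_{w-1}$, condition 1 of Lemma 4 holds by assumption. Condition 2 holds by the induction hypothesis, applied with $(S_j,D_j',F\setminus S_j)$ in place of $(T,D,A)$.

**Bound (c).** For a forest we prove the same claim with $b_w=4w$, using a different partition. For each component of $G[D]$, take an optimal path decomposition with nonempty bags, and a path in the graph from a node of the first bag to a node of the last. This path meets every bag, so its removal leaves pathwidth at most $w-1$.

List the nodes of these paths in order, one path after another, as singletons $X_j$. Let $D_j$ be the union of the remaining subtrees attached to $X_j$. Every edge lies in some $X_j\cup X_{j+1}$ or $X_j\cup D_j$, so Lemma 4 applies. Now $|S_j|\le|T|+|A|+3$, and $|F\setminus S_j|\le1$ for a clique meeting $S_j$. The induction closes with $b_w=4+b_{w-1}$.

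**Bound (d).** In the claim, replace the pathwidth hypothesis by $|D|<2^h$, and $b_w$ by $(2\,\mathrm{tw}(G)+1)h$. We use induction on $h$, the case $h=0$ being trivial.

Apply Lemma 4 with $n=1$. Let $X_1$ be a nonempty set of at most $\mathrm{tw}(G)+1$ nodes that splits $G[D]$ into components of size at most $|D|/2$, and let $D_1=D\setminus X_1$. A nonempty set $F\setminus S_1$ in condition 2 has at most $\mathrm{tw}(G)$ nodes. It lies in one component of $G-S_1$, and that component has fewer than $2^{h-1}$ nodes. The induction hypothesis applies to this component. Taking $h=\lfloor\log_2d\rfloor+1$ proves (d). ∎

**Limits.** Under the moment bound stated after Theorem 1, the sequence $q^{(n)}$ is tight and $\Psi$ is uniformly integrable. Along a subsequence with weak limit $q$, we have $\mathbb E_q\Psi<\infty$, and the integrands of (A.1) converge pointwise. Fatou's lemma gives $\mathbb S(q\,\|\,p)=0$. Every limit point therefore has $q_A=p_A$.

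## C Proof of Theorem 2 and Corollary 1

**Step 1: a family of edge sets.** For $M\subseteq E$, let $\partial M$ be the set of nodes incident both to an edge in $M$ and to an edge outside $M$. We regard an edge as a set of two nodes. Call the move that adds or removes an edge $e$ *cheap* if $|\partial M\cup e|\le m+1$. The move does not change $\partial M\cup e$, so its reverse is then also cheap. Let $\mathcal M$ be the family of sets reachable from $\emptyset$ by cheap moves. We claim that $E\notin\mathcal M$.

We use the node search theorem. In node searching, searchers are placed on and removed from nodes, and all edges start contaminated. An edge becomes clear when both its ends are occupied. It is recontaminated when a path free of searchers joins it to a contaminated edge. For a graph with at least one edge, the least number of searchers needed to make all edges clear simultaneously is $\mathrm{pw}(G)+1$ (Kirousis & Papadimitriou, 1986; Kinnersley, 1992; the proof rests on LaPaugh, 1993).

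A sequence of cheap moves from $\emptyset$ to $E$ would give a search with $m+1$ searchers. Indeed, suppose that $M$ is clear and $\partial M$ is occupied, and let the next move change $M$ to $M'$ at $e$. Occupy the ends of $e$, then remove all searchers outside $\partial M'\subseteq\partial M\cup e$. The set $M'$ stays clear, since $\partial M'$ separates it from the other edges. As $m+1\le\mathrm{pw}(G)$, no such search exists. This proves the claim.

**Step 2: smooth spins.** Let $E_v$ be the set of edges at $v$. On $\{\pm1\}^{E_v}$, define the law $\pi_v(s)=2^{-|E_v|}(1+\frac12\prod_es_e)$. For $J\subseteq E_v$,
$$\mathbb E_{\pi_v}\prod_{e\in J}s_e=\begin{cases}1,&J=\emptyset,\\ 1/2,&J=E_v,\\ 0,&\text{otherwise.}\end{cases} \tag{C.1}$$
Fix $N\ge1$. We construct a smooth map $\sigma_v=(\sigma_{v,e}^n)_{e\in E_v,\,n\le N}$ on $\mathbb R$, with entries in $[-1,1]$ and constant near $\pm\infty$. Its multilinear moments under $\gamma$ will equal those of $\pi_v^{\otimes N}$.

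List the points of $(\{\pm1\}^{E_v})^N$ so that consecutive points differ in one coordinate (a Gray code). Define a step function on $(0,1)$ that takes these values on consecutive intervals, with lengths given by $\pi_v^{\otimes N}$. Near a jump $a$, only one coordinate varies, and it equals $\pm\operatorname{sign}(t-a)$. Replace it by $\pm\chi((t-a)/\tau)$. Here $\chi$ is smooth, odd, $[-1,1]$-valued and equal to $1$ on $[1,\infty)$, and $\tau$ is less than half the length of the shortest interval.

On $(a-\tau,a+\tau)$, a multilinear monomial is either unchanged, or odd about $a$ both before and after the replacement. Its integral is therefore preserved. Composing with the normal distribution function gives $\sigma_v$.

**Step 3: the densities.** For $z\in\mathbb R^E$, write $z^M=\prod_{e\in M}z_e$, and put
$$P(z)=\prod_e(1+z_e)=\sum_Mz^M,\qquad Q(z)=\sum_Mc_Mz^M,\qquad c_M=1+\eta\,\mathbf 1\{M\in\mathcal M\},$$
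with $\eta=3^{-|E|}/2$. On $[-\frac12,\frac12]^E$ we have $P\ge2^{-|E|}$ and $|Q-P|\le\eta(3/2)^{|E|}$, so $Q>0$.

Fix $0<\epsilon\le\frac12$. For $e=\{u,v\}$, let $z_{n,e}(x)=\epsilon\,\sigma_{u,e}^n(x_u)\,\sigma_{v,e}^n(x_v)$, and write $z_n=(z_{n,e})_{e\in E}$. Define
$$p(x)\propto\prod_v\gamma(x_v)\prod_{n=1}^NP(z_n),\qquad q(x)\propto\prod_v\gamma(x_v)\prod_{n=1}^NQ(z_n).$$
Both are smooth and positive, $p$ is pairwise on $G$, and the assumptions of Section 2 hold. The ratio $h=q/p$ and its gradient are bounded.

**Step 4: the Stein identities.** Let $i\in S$, $|S|\le m$ and $f\in C_c^1(\mathbb R^S)$. Integration by parts gives
$$\mathbb E_q[\mathcal P_if]=\int h\,\partial_i(pf)\,dx=-\int f(x_S)\,p\,\partial_ih\,dx. \tag{C.2}$$
Since $Q$ is affine in $z_e$,
$$P\,\frac{\partial}{\partial z_e}\Big(\frac QP\Big)=\frac1{1+z_e}\sum_{M\not\ni e}(c_{M\cup\{e\}}-c_M)\,z^M.$$
Hence $p\,\partial_ih$ is a linear combination of terms
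$$\frac{\partial_iz_{n,e}}{1+z_{n,e}}\;z_n^M\prod_{n'\ne n}Q(z_{n'})\prod_u\gamma(x_u), \tag{C.3}$$
in which $e\ni i$ and exactly one of $M$ and $M\cup\{e\}$ belongs to $\mathcal M$.

The move between these two sets is not cheap, so $|\partial M\cup e|>m+1\ge|S\cup e|$. Choose $v\in\partial M\setminus(S\cup e)$. Neither $f$ nor the first factor of (C.3) depends on $x_v$. As a function of $x_v$, the rest is
$$\gamma(x_v)\prod_{e'\in M\cap E_v}\sigma_{v,e'}^n(x_v)$$
times a multilinear polynomial in the entries of $\sigma_v^{n'}$, $n'\ne n$. Since $v\in\partial M$, the set $M\cap E_v$ is a nonempty proper subset of $E_v$. By Step 2 and (C.1), the integral over $x_v$ is zero.

Thus (4) holds for every scope of size at most $m$. Lemma 1 gives $\mathbb S(q\,\|\,p)=0$.

**Step 5: the marginals.** Fix $v$. Both products over $n$ in Step 3 are multilinear in the entries of each $\sigma_u$. Integrating out all $x_u$ with $u\ne v$, by Step 2 and (C.1), gives
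$$p_v\propto\gamma\prod_nP_v(\sigma_v^n),\qquad q_v\propto\gamma\prod_nQ_v(\sigma_v^n),$$
where
$$P_v(s)=\sum_{M:\,\partial M\subseteq\{v\}}\lambda_M\prod_{e\in M\cap E_v}s_e,\qquad Q_v(s)=\sum_{M:\,\partial M\subseteq\{v\}}c_M\lambda_M\prod_{e\in M\cap E_v}s_e.$$
Here $\lambda_M>0$ is $\epsilon^{|M|}$ times a power of $\frac12$.

If $M\cap E_v$ is $\emptyset$ or $E_v$ in these sums, then $\partial M=\emptyset$. Connectivity forces $M=\emptyset$ or $M=E$, respectively. So the constant coefficient of $Q_v$ is $1+\eta$ times that of $P_v$, while their top coefficients agree because $E\notin\mathcal M$. The two polynomials are therefore not proportional on the cube, and the laws $\bar p_v\propto\pi_vP_v$ and $\bar q_v\propto\pi_vQ_v$ differ. These laws do not depend on $N$ or $\tau$.

By the law of large numbers, $\mathrm{TV}(\bar q_v^{\otimes N},\bar p_v^{\otimes N})\to1$ as $N\to\infty$. For fixed $N$, dominated convergence gives $\mathrm{TV}(q_v,p_v)\to\mathrm{TV}(\bar q_v^{\otimes N},\bar p_v^{\otimes N})$ as $\tau\to0$. Taking $N$ large and then $\tau$ small proves the first statement.

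For the second, take $N=1$ and fix $\tau$. The map $\sigma_v$ takes each value in the cube on an interval, so $q_v\ne p_v$ for every $\epsilon$. Finally, $\nabla^2\log p+I=\sum_e\nabla^2\log(1+z_{1,e})$ tends to zero uniformly as $\epsilon\to0$. ∎

**Proof of Corollary 1.** The upper bound is Theorem 1.

To see that $\kappa_r\ge r$, let $p$ be standard normal and $q=hp$ with $h=1+\frac12\prod_{j\le r}\sin x_j$. A scope of size less than $r$ misses some $j\le r$, and integration over $x_j$ makes (C.2) zero. Yet the marginals on $\{1,\dots,r\}$ differ. This also gives $\kappa_r\ge w$ when $w\le1$.

For $w\ge2$, apply Theorem 2 with $m=w-1$ to a component of pathwidth $w$. Make all other coordinates independent standard normals under both $p$ and $q$. ∎

## D Proof of Theorem 3

Constants $C$ depend only on $m$, $s$ and $L$. Assume $\|f\|_{C^s}\le1$. Define $u_0,\dots,u_d$ as in Lemma 3, with $T=\emptyset$ and $U_i=\{i\}$. The identities (B.2) and (B.3) hold for signed $f$ by linearity.

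In (B.3), scale $L_j$ and $R_j$ to be probability densities. Then $\Theta_j=Z_j^{-1}\exp\sum_F\theta_F$, where the sum is over the cliques crossing the cut. There are at most $2^m$ of these, so $|\log Z_j|\le2^mL$. Hence $\Theta_j$ and $1/\Theta_j$ have $C^s$ norm at most $C$. Differentiating under the integrals in (B.3) gives $\|u_j\|_{C^s}\le C$.

Put $\xi_i=\sum_{F\ni i}\theta_F$ and $g_i=e^{\xi_i}(u_i-u_{i-1})$. Then $g_i$ is a function of $x_{S_i}$ with $\|g_i\|_{C^s}\le C$. By (B.2), $\int g_i\,\gamma(x_i)\,dx_i=0$. Define
$$v_i(x)=\frac1{\gamma(x_i)}\int_{-\infty}^{x_i}g_i(z,x_{V\setminus\{i\}})\,\gamma(z)\,dz.$$
The zero mean gives two expressions, both valid for all $x$:
$$v_i(x)=\int_0^\infty g_i(x-te_i)\,e^{x_it-t^2/2}\,dt=-\int_0^\infty g_i(x+te_i)\,e^{-x_it-t^2/2}\,dt.$$
Differentiating the first where $x_i\le0$ and the second where $x_i\ge0$ shows that $\|v_i\|_{C^s}\le C$.

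Set $\phi_i=e^{-\xi_i}v_i$, a function of $x_{S_i}$ with $\|\phi_i\|_{C^s}\le C$. Then
$$\mathcal P_i\phi_i=\frac{\partial_i(\gamma(x_i)v_i)}{\gamma(x_i)e^{\xi_i}}=u_i-u_{i-1},\qquad\text{so}\qquad\sum_i\mathcal P_i\phi_i=f-\mathbb E_pf.$$
The norm of $\mathcal H_i$ is $\|\phi\|_{\mathcal H_i}=\|\phi/\rho\|_{H^s}$. Since $1/\rho\in H^s$, the Leibniz rule gives $\|\phi_i\|_{\mathcal H_i}\le C$. Thus $\sum_i\|\phi_i\|_{\mathcal H_i}^2\le Cd$.

By Sobolev embedding, $|\mathcal P_i\phi|\le C\|\phi\|_{\mathcal H_i}(1+|x|)^{m+1}$ for all $\phi\in\mathcal H_i$, so the expectations in (2) exist. Applying (2) to the normalized fields $\pm(\phi_1,\dots,\phi_d)$ proves the theorem. ∎

## E Proof of Theorem 4

Suppose that $q_{\mathcal C_i}=p_{\mathcal C_i}$ for all $i$. The function $\mathcal P_if(x_{\mathcal C_i})$ depends only on $x_{\mathcal C_i}$ and has mean zero under $p$, so (4) holds and the discrepancy is zero.

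Conversely, suppose that the discrepancy is zero. Lemmas 1 and 2 give $[\,i\mid\mathcal N_i]$ for all $i$, and in particular $[1\mid2]$. We show that, for $2\le i\le d-1$,
$$[\,i-1\mid i\,]\quad\Longrightarrow\quad[\{i-1,i\}\mid i+1]. \tag{E.1}$$

By $[\,i\mid\mathcal N_i]$, we have $\mu_{\mathcal C_i}=dx_i\otimes\lambda$ with $\lambda=\mu_{\{i-1,i+1\}}$. Multiply by $p_{\mathcal C_i}$, integrate out $x_{i+1}$ and use the Markov property of $p$. For bounded Borel sets $I,J\subset\mathbb R$, this gives
$$\mu_{\{i-1,i\}}(I\times J)=\int_J\Big(\int p(x_{i+1}\mid x_i)\,\lambda(I\times dx_{i+1})\Big)dx_i.$$
The left side is finite. By $[\,i-1\mid i\,]$, it is unchanged when $I$ is translated. As $J$ is arbitrary, completeness gives $\lambda((I+a)\times\cdot)=\lambda(I\times\cdot)$ for every $a$. So $\mu_{\mathcal C_i}$ is invariant under translations of both $x_{i-1}$ and $x_i$, which proves (E.1).

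By induction, $[\,i\mid i+1]$ holds for all $i<d$. Combining $[d-1\mid d]$ with $[d\mid d-1]$ through (B.1) gives $q_{\{d-1,d\}}=p_{\{d-1,d\}}$. Descending along the chain gives $q_i=p_i$ for all $i$. Then $[1\mid2]$ and (E.1) give $q_{\mathcal C_i}=p_{\mathcal C_i}$ for the remaining nodes.

It remains to check completeness for the stated targets. Their transition densities have the form
$$p(x_{i+1}=z\mid x_i=y)=\alpha(y)\,\beta(z)\exp\big(z\,a_i(y)/\sigma_i^2\big),$$
with $\alpha$ and $\beta$ positive. Let $\nu,\nu'$ be as in the definition of completeness. Since $a_i$ is continuous and nonconstant, the two-sided Laplace transforms of $\beta\nu$ and $\beta\nu'$ are finite and equal on a dense subset of a nondegenerate interval. By convexity and continuity, they are finite and equal on its interior. Uniqueness of the Laplace transform gives $\beta\nu=\beta\nu'$, and hence $\nu=\nu'$. ∎
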